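# Computational hardness of the conditional probability for the band-limited nonlinear Schrödinger equation with additive noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the conditional probability density $P[Y|X]$ of the noisy nonlinear Schrödinger equation restricted to a finite band of frequencies. Approximating $\log P[Y|X]$, or the action of the classical trajectory, within any constant factor is proved to be NP-hard, even when all parameters are polynomial in the number of modes. Under the learning-with-errors assumption we construct input constellations for which the difficulty extends to typical outputs: half of the input entropy reaches the receiver, yet no polynomial-time algorithm can detect that the output depends on the input. For the integrable equation without a band limit (periodic signals, normal dispersion) the action is still NP-hard to approximate if exponentially large parameters are allowed.

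---

An optical fibre with distributed amplification is described by the nonlinear Schrödinger equation (NLSE) with additive noise. Its optimal receiver, mutual information and capacity are all defined through one function, the density $P[Y|X]$ of the received field $Y$ given the launched field $X$. Terekhov, Vergeles and Turitsyn [1] wrote this density as a path integral and evaluated it at weak nonlinearity. For arbitrary nonlinearity and arbitrary $Y$ they proposed two methods: Monte Carlo integration and, at small noise, the search for a classical trajectory of least action. We ask whether these methods, or any others, can work in polynomial time for general signals. Under standard complexity assumptions the answer is no.

Earlier work has treated zero dispersion [2], single solitons [3] and expansions at large signal-to-noise ratio [4], and has justified the least-action principle as a large deviation statement [5]. In the general case the density is regarded as unknown, and receivers use an approximate auxiliary model in its place [6]. We know of no previous complexity lower bound for this channel. The closest result in communications is the NP-hardness of multiuser detection [7], where each likelihood is explicit and only the search over inputs is hard. Here a single likelihood is hard. Related barriers are known for the sign problem of quantum Monte Carlo [8] and for learning Gaussian mixtures [9].

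We first treat arbitrary received signals, then typical ones, and then the equation without a band limit. After that we describe the physical mechanism. Complete proofs are in the Supplementary Material.

Take a frame of duration $T$ and $M$ equally spaced frequencies, as in the model underlying Eq. (7) of [1]. With distance measured in units of the fibre length $L$ and power in units of $P_0$, the amplitudes $u_0,\dots,u_{M-1}$ obey

$$
du=F(u)\,dz+\sigma\,dW,\qquad 
F_k(u)=ibk^2u_k+ig\!\!\sum_{k_1+k_2-k_3=k}\!\!u_{k_1}u_{k_2}\bar u_{k_3}. \tag{1}
$$

All indices lie in the band, and the $W_k$ are independent complex Brownian motions with $\mathbb E|W_k(z)|^2=z$. In the notation of [1],

$$b=2\pi^2\beta_2L/T^2,\qquad g=\gamma LP_0,\qquad \sigma^2=QL/(TP_0).$$

Thus $\beta_2\ne0$, $\gamma>0$ and $L$ may be fixed once and for all. Shifting the band only multiplies the outputs by known phases.

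The function $P[Y|X]$ is the density of $u(1)$ at $Y$ when $u(0)=X$. The least action is

$$
S(X,Y)=\inf\Big\{\int_0^1|u'-F(u)|^2dz:\ u(0)=X,\ u(1)=Y\Big\}. \tag{2}
$$

We call data *polynomially bounded* if they consist of rationals whose numerators and denominators are at most $M^{C_0}$ in absolute value, for a suitable absolute constant $C_0$.

**Theorem 1.** *Fix $C>1$ and either sign of $b$. Given polynomially bounded $b,g,\sigma,X,Y$ and a polynomially bounded integer $E\ge M$, it is NP-hard to distinguish between the cases*

1. *$S(X,Y)\le\sigma^2E$ and $P[Y|X]\ge e^{-E}$;*
2. *$S(X,Y)\ge C\sigma^2E$ and $P[Y|X]\le e^{-CE}$.*

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, therefore, no polynomial-time Monte Carlo method finds even the exponent of the path integral within a constant factor on all such data.

The signals $Y$ in Theorem 1 are rare events, whereas a receiver sees typical outputs. To treat those we use the decision form of learning with errors, with polynomial modulus and short secret [10]. This is the standard assumption of lattice cryptography.

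**Assumption (LWE).** Let $q$ be the least prime above $r^{20}$. Let $A=(A'\,|\,\mathrm{Id})$ with $A'$ uniform in $\mathbb Z_q^{r\times r}$. Let $s\in\mathbb Z^{2r}$ have independent coordinates obtained by rounding centred Gaussians of variance $r$. Then every randomized polynomial-time algorithm distinguishes $(A,As\bmod q)$ from $(A,\text{uniform})$ with advantage $o(1)$ as $r\to\infty$.

**Theorem 2.** *Fix either sign of $b$. From $A$ one can compute in polynomial time a channel (1) with $M\le r^{O(1)}$, and any member of a constellation $\{X_c:c\in\mathbb Z_q^r\}$, all polynomially bounded, with the following properties. Let $A$ be random as above, $X$ uniform in the constellation, $Y$ the channel output, and $P[Y]$ the average of $P[Y|X_c]$ over $c$.*

*(a) With probability $1-o(1)$, $P[Y|X]\ge q^{0.54r}P[Y]$. For large $r$ the mutual information is at least half of the input entropy.*

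*If LWE holds, then also:*

*(b) Given $A$, no polynomial-time algorithm distinguishes $(X,Y)$ from $(X',Y)$, where $X'$ is an independent input, except with advantage $o(1)$.*

*(c) Let $\tilde P[Y|X]\ge0$ be computed from $A,X,Y$ in deterministic polynomial time, and let $\tilde P[Y]$ be its average over the constellation. For every sequence $t_r\to\infty$, with probability $1-o(1)$,*
$$\tilde P[Y|X]\le t_r\tilde P[Y].$$
*If moreover $\int\tilde P[Y|X_c]\,dY\le1$ for all $c$, then $\tilde P[Y|X]\le q^{-r/2}P[Y|X]$ with probability $1-o(1)$.*

*(d) No polynomial-time algorithm estimates within $0.49$ bit, for all polynomially bounded data, the capacity of (1) restricted to two given inputs.*

An algorithm here may read as many digits of $Y$ as its running time allows. Auxiliary-channel estimates of information rates are averages of $\log(\tilde P[Y|X]/\tilde P[Y])$. On these constellations that quantity is bounded above in probability for every efficient model, while for the true density it is of order $r\log r$.

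The proofs of Theorems 1 and 2 use the sharp edge of the band, which breaks integrability. One might hope that without the edge inverse scattering would solve the least-action problem, as it does for the Kardar–Parisi–Zhang equation [11]. The next result rules out any general solution that can be evaluated in time polynomial in the number of digits of the data, unless $\mathrm P=\mathrm{NP}$.

**Theorem 3.** *Let the indices in $F$ run over all of $\mathbb Z$, let $b,g>0$, and take the infimum (2) over paths in $C^1([0,1];H^2)$. Let $X,Y$ be trigonometric polynomials, with their frequencies, their rational coefficients and $b,g$ written in binary. For every constant $C$ it is NP-hard to approximate $S(X,Y)$ within a factor $C$.*

The mechanism behind all three results is Gordon–Mollenauer phase noise [12]. We launch strong tones (pumps) and weak tones (probes). Noise changes the pump amplitudes by a vector proportional to $x(z)$, and the Kerr effect shifts the probe phases by a linear function of $\xi=\int_0^1x\,dz$. The receiver sees these phases only modulo $2\pi$. There is consequently a competing trajectory for each vector of winding numbers, and choosing the best one is a closest vector problem in a lattice.

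The main step is to show that this lattice can be programmed through $X$. At second order in the nonlinearity, three four-wave-mixing processes couple the powers of any three tones. Their contributions cancel exactly unless a mixing product falls outside the band. We place the tones so that each entry of a prescribed matrix is controlled by one product at the band edge.

The remaining interactions are removed by a finite-dimensional version of the rational normal form of Bernier, Faou and Grébert, which builds on work of Kuksin and Pöschel [13]. Hiding a short shift under wider noise is a device from lattice complexity [14]. The reduction in Theorem 3 is in the spirit of the hardness of simultaneous Diophantine approximation [15].

In conclusion, under standard complexity assumptions the band-limited NLSE channel has no general, efficiently computable law, either in its tails or on its typical outputs. The hard signals are specially designed, and their nonlinear phase, accumulated dispersion and signal-to-noise ratio grow with the problem size. They lie outside the weakly nonlinear regime solved in [1], and we make no claim about conventional modulation formats. Whether hardness persists with polynomial parameters and no band edge remains open.

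## Supplementary Material

### A. Tones and scales

The construction starts from integers $q,n\ge2$ and $r,\rho\ge1$, and an $r\times n$ matrix $A$ over $\mathbb Z_q$, written with entries in $\{1,\dots,q\}$. Put

$$m=n+r,\qquad \hat A=\begin{pmatrix}q\,\mathrm{Id}_n\\ A\end{pmatrix},\qquad N=mnq\rho .$$

We use the scales $\kappa=N^{C_1}$ and $\varepsilon=\kappa^{-C_2}$. The symbol $O(\cdot)$ hides an absolute constant, and $O_N(\cdot)$ hides a fixed power of $N$. The symbols $O_\kappa(\cdot)$ and $\lesssim$ hide a fixed power of $\kappa$. These powers do not depend on $C_1,C_2$, which we take to be sufficiently large absolute integers. Set

$$
M=5\kappa+1,\qquad |b|=\varepsilon^{-4},\qquad g=\varepsilon^{-3},\qquad \lambda=\frac{\pi\varepsilon^2}{q\sqrt\kappa}.
$$

The tones are as follows.

| Tone | Frequency index | Power |
|---|---|---|
| probe $j$, $0\le j\le m$ | $2\kappa+j$ | $\lambda^2\rho^2$ |
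| carrier $l$, $1\le l\le n$ | $3\kappa-ml$ | $\kappa+O_N(1)$ |
| coupler $(j,l)$, $1\le j\le m$, $1\le l\le n$ | $4\kappa+ml+j$ | $\hat A_{jl}\kappa^2+O_N(1)$ |

Carriers and couplers form the set $\mathcal P$ of pumps, and $\perp$ denotes all other modes. In Sections C–F a subscript $j$ or $0$ on a vector indexed by modes refers to the corresponding probe.

We choose the pump powers $a_p$ to be positive integers such that

$$
\mu\cdot a\ne0\quad\text{for all }\mu\in\mathbb Z^{\mathcal P}\text{ with }0<|\mu|_1\le D. \tag{3}
$$

Here $D$ is an absolute constant specified in Section B. The $a_p$ can be chosen one at a time in polynomial time, since at each step (3) forbids at most $D(2|\mathcal P|+1)^D=O_N(1)$ values. Put $a_k=0$ for $k\notin\mathcal P$.

We write the proofs for $b>0$. For $b<0$ the polynomial $Z$ below changes sign, and it suffices to reverse the sign in the definition of $\xi^*$ in Section C.

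### B. Normal form

Write $I_k=|w_k|^2$ and $\mathcal D=\{w:|I_k-a_k|<1/(4D)\text{ for all }k\}$.

**Lemma 1.** *There is an injective symplectic map $\mathcal T$ on $\mathcal D$ with $\|\mathcal T-\mathrm{id}\|_{C^2}\lesssim\varepsilon$ such that, for $u=\mathcal T(w)$ and $|w_\perp|\le\kappa\lambda$, the equation $u'=F(u)$ becomes*

$$
w_k'=i\omega_k(I)w_k+O_\kappa(\varepsilon^3), \tag{4}
$$

$$
\omega_k(I)=bk^2+g\Big(2\sum_{k'}I_{k'}-I_k\Big)+g\varepsilon\frac{\partial Z}{\partial I_k}+g\varepsilon^2O_\kappa(1). \tag{5}
$$

*The last bound holds in $C^2$ with respect to $I$, and*

$$
Z=-\frac12\!\!\sum_{\substack{k_1\ne k_2\\ 2k_1-k_2\ \mathrm{in\ band}}}\!\!\frac{I_{k_1}^2I_{k_2}}{(k_1-k_2)^2}
\;+\;2\!\!\!\sum_{\substack{k_1<k_2,\ k_3\\ k_1+k_2-k_3\ \mathrm{out\ of\ band}}}\!\!\!\frac{I_{k_1}I_{k_2}I_{k_3}}{(k_1-k_3)(k_2-k_3)} . \tag{6}
$$

*Both $\mathcal T$ and $\omega(a)$ can be computed within any fixed power of $\varepsilon$ in time polynomial in $N$.*

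*Proof.* We have $F=i\,\partial\mathcal H/\partial\bar u$ with $\mathcal H=b(H_2+\varepsilon H_4)$, where

$$H_2=\sum k^2|u_k|^2,\qquad H_4=\tfrac12\sum_{k_1+k_2=k_3+k_4}u_{k_1}u_{k_2}\bar u_{k_3}\bar u_{k_4}.$$

Consider sums of terms $\mathrm{const}\cdot w^\alpha\bar w^\beta/\prod_i(\mu_i\cdot I)$, where each integer vector $\mu_i$ has a nonzero pump component. Call $\mu=\alpha-\beta$ the *charge* of the term. All our charges satisfy $\sum\mu_k=\sum k\mu_k=0$. This class is closed under Poisson brackets, and charges add. Put $\Omega(\mu)=\sum k^2\mu_k$.

For a monomial of $H_4$ we have $\Omega=-2(k_1-k_3)(k_2-k_3)$. The part of $H_4$ with $\Omega=0$ is therefore

$$Z_1=\Big(\sum I_k\Big)^2-\frac12\sum I_k^2 .$$

The derivative of a term $f$ along the flow of $H_2$ is $i\Omega(\mu)f$. Along the flow of $Z_1$ it is $-i(\mu\cdot I)f$.

For $\nu=1,\dots,6$ we treat the terms $\varepsilon^\nu f$ of $\mathcal H/b$ in two steps, each a time-one Hamiltonian flow.

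1. Remove the terms with $\Omega\neq0$, using the generating function $\pm\varepsilon^\nu\sum f/(i\Omega)$. All other changes are of order higher than $\nu$.
2. If $\nu\ge2$, remove the terms with $\Omega=0$ whose charge has a nonzero pump component, using $\pm\varepsilon^{\nu-1}\sum f/(i\mu\cdot I)$. This function commutes with $H_2$, and its bracket with $\varepsilon Z_1$ gives the cancellation. All other changes have order at least $\min(\nu+1,2\nu-1)>\nu$.

The generating functions are real because terms come in conjugate pairs.

This formal procedure does not involve $a$, and it uses a bounded number of brackets. All charges in it therefore have $|\mu|_1\le D$ for an absolute constant $D$. The number of terms and their coefficients are $\lesssim1$. By (3), every factor $\mu_i\cdot I$ has modulus at least $1/2$ when $\max_k|I_k-a_k|\le1/(2D)$.

On that set each generating function is thus $\lesssim\varepsilon$ in every fixed $C^j$ norm. The composition $\mathcal T$ of the flows is defined on $\mathcal D$, has the stated bound, and can be computed by Euler's method. The Taylor remainder in $\mathcal H\circ\mathcal T$ is $O_\kappa(b\varepsilon^7)=O_\kappa(\varepsilon^3)$ in $C^1$.

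The surviving terms of charge zero are rational functions of $I$, and they define $\omega$. Any other surviving term has order at least $\varepsilon^2$ and a nonzero charge supported off $\mathcal P$. The two constraints on charges force $|\mu|_1\ge4$. The vector field of such a term is therefore $\lesssim b\varepsilon^2|w_\perp|^3\lesssim\varepsilon^4$. This proves (4) and (5).

It remains to compute $Z$, the charge-zero part at order $\varepsilon^2$. Only the first transformation contributes to it. A conjugate pair $c\,w^\alpha\bar w^\beta+\mathrm{c.c.}$ in $H_4$ with $\Omega\ne0$ contributes

$$-\frac{c^2}{\Omega}\,(\alpha-\beta)\cdot\nabla_I\,I^{\alpha+\beta},$$

where $c=2$ for four distinct indices and $c=1$ when one index is repeated. The terms $I_{k_1}^2I_{k_2}$ give the first sum in (6).

For three distinct indices, each of the three choices of $k_3$ gives the coefficient $-2/[(k_1-k_3)(k_2-k_3)]$, provided $k_1+k_2-k_3$ is in the band. This includes the case $k_1+k_2=2k_3$. The three fractions sum to zero. We may therefore replace the in-band choices by minus the out-of-band ones, which gives the second sum. ∎

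### C. Encoding the matrix in the phases

Define the $M\times|\mathcal P|$ matrix

$$\Theta_{kp}=2\lambda\sqrt{a_p}\;\frac{\partial\omega_k}{\partial I_p}(a).$$

Its pump block is $\Theta_{\mathcal P}=2\lambda g\,(2\,\mathbf 1\mathbf 1^{T}-\mathrm{Id}+O_\kappa(\varepsilon))\,\mathrm{diag}(\sqrt{a_p})$. Hence

$$
\|\Theta\|\lesssim\varepsilon^{-1},\qquad\|\Theta_{\mathcal P}^{-1}\|\lesssim\varepsilon . \tag{7}
$$

For $\xi\in\mathbb R^{\mathcal P}$ let $\xi^*\in\mathbb R^n$ be the vector of its carrier components.

**Lemma 2.** *For $1\le j\le m$,*

$$(\Theta\xi)_{j-1}-(\Theta\xi)_j=\frac{2\pi}{q}(\hat A\xi^*)_j+O_N(\kappa^{-1/2})|\xi| .$$

*Proof.* All our tones are at distance at least $\kappa/2$ from the ends of the band. In the second sum of (6), restricted to these tones, both factors of the denominator thus have modulus at least $\kappa/2$.

Let $I$ be supported on $\mathcal P$. The derivative of $Z$ with respect to a probe power involves mixing products of that probe and two pumps. These lie within $O(mn)$ of $\kappa,2\kappa,\dots,6\kappa$. Only the product "carrier + coupler − probe" lies near an edge.

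For carrier $l$, coupler $(j',l')$ and probe $j$, this product is out of band exactly when $ml'+j'>ml+j$. The condition differs between probes $j-1$ and $j$ only if $(j',l')=(j,l)$. The coefficient of that term is $2/(\kappa\cdot2\kappa)+O_N(\kappa^{-3})$. Every other coefficient changes by $O(\kappa^{-3})$ between neighbouring probes. Therefore

$$\frac{\partial Z}{\partial I_{j-1}}-\frac{\partial Z}{\partial I_j}=\kappa^{-2}\sum_l I_{\text{carrier }l}\,I_{\text{coupler }(j,l)}+\sum_{p,p'}O_N(\kappa^{-3})I_pI_{p'} .$$

Apply $\sqrt{a_p}\,\partial/\partial I_p$ at $I=a$. The result is $\sqrt\kappa\,\hat A_{jl}+O_N(1)$ if $p$ is carrier $l$, and $O_N(1)$ if $p$ is a coupler. Now multiply by $2\lambda g\varepsilon=2\pi/(q\sqrt\kappa)$. The term of order $g$ in (5) cancels in the difference, and the last term contributes $O_\kappa(\varepsilon)$. ∎

For $c\in\mathbb Z_q^r$ put $\hat c=(0,c)\in\mathbb Z_q^m$. Define $v^c$, supported on the probes, by

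$$v^c_0=\rho,\qquad v^c_{j-1}/v^c_j=e^{2\pi i\hat c_j/q}.$$

For $\zeta=(x,\xi,v)\in\mathbb R^{\mathcal P}\times\mathbb R^{\mathcal P}\times\mathbb C^{\perp}$ with $|x|,|v|\le\kappa$, put

$$
\Psi_z(\zeta)_k=e^{i\omega_k(a)z+i(\Theta\xi)_k}\times\begin{cases}\sqrt{a_k}+\lambda x_k,&k\in\mathcal P,\\ \lambda v_k,&k\notin\mathcal P.\end{cases} \tag{8}
$$

The input $X_c$ is $\mathcal T\Psi_0(0,0,v^c)$, rounded to a rational point with error $O_\kappa(\varepsilon^{10})$.

The next two lemmas relate changes of $\xi$ to short solutions of $As=c'-c$.

**Lemma 3.** *Let $s\in\mathbb Z^n$ with $|s|\le n$. There is $\xi'$ with $|\xi'|\le|s|+O_N(\kappa^{-1})$ such that $\Theta_{\mathcal P}\xi'\in2\pi\mathbb Z^{\mathcal P}$ and, for every $c$,*

$$e^{i\Theta\xi'}v^c=v^{c+As}+O_N(\kappa^{-1/2}).$$

*Here the exponential acts coordinatewise.*

*Proof.* Start from $\xi^*=s$ with zero coupler components. By Lemma 2 the phase differences between probes are then correct. We must also fix the phases of the pumps and of probe $0$.

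Let $J=2|\mathcal P|-1$ and $\ell(\xi)=J(\Theta\xi)_0-2\sum_p(\Theta\xi)_p$. The term of order $g$ in (5) cancels in $\ell$, so $\|\ell\|\lesssim1$. The coefficient of $\ell$ at the first carrier $p$ is

$$\frac{2\pi}{q}\sqrt{a_p/\kappa}\,\Big(J\,\partial_p\partial_0Z-2\sum_{p'\in\mathcal P}\partial_p\partial_{p'}Z\Big)(a)+O_\kappa(\varepsilon).$$

The term containing $\partial_0$ and the second sum of (6) contribute $O_N(1)$ to the bracket. The remaining contributions all have the same sign, and the first two carriers give at least $\kappa/m^2$. So the coefficient has modulus at least $\kappa/(qm^2)$.

We can thus change $\xi_p$ by $O_N(\kappa^{-1})$ to obtain $\ell(\xi)\in2\pi J\mathbb Z$. By (7), a further change of size $O_\kappa(\varepsilon)$ gives a vector $\xi'$ with $\Theta_{\mathcal P}\xi'\in2\pi J\mathbb Z^{\mathcal P}$. The definition of $\ell$ now yields $(\Theta\xi')_0\in2\pi\mathbb Z+O_\kappa(\varepsilon)$. Lemma 2 gives the other probe phases. ∎

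Let $\mathcal E_c(z,\Delta)$ be the set of points $\mathcal T\Psi_z(\zeta)$ with $|x|,|v|\le\kappa$, $|\xi|\le\Delta$, and $|v_j-v^c_j|\le\Delta$ for all probes $j$.

**Lemma 4.** *Let $\Delta\ge1$ and $\rho\ge100nq\Delta$. If $\mathcal E_c(z,\Delta)$ meets $\mathcal E_{c'}(z,\Delta)$, then $c'-c=As\pmod q$ for some $s\in\mathbb Z^n$ with $|s|\le3\Delta$.*

*Proof.* Take two representations of a common point, with components $\xi$ and $\tilde\xi$, and put $\tilde s=(\xi-\tilde\xi)^*$. Since $\mathcal T$ is injective, their probe phases in (8) agree. Each $\arg v_j$ is within $2\Delta/\rho$ of its reference value. By Lemma 2, every component of

$$(2\pi/q)(\hat A\tilde s-\hat c'+\hat c)$$

is within $9\Delta/\rho$ of $2\pi\mathbb Z$.

The first $n$ rows put $\tilde s$ within $2\Delta/\rho$, coordinatewise, of an integer vector $s$. In particular $|s|\le3\Delta$. The other rows put the integer vector $As-c'+c$ within $4nq\Delta/\rho<1$ of $q\mathbb Z^r$ in each coordinate, so it belongs to $q\mathbb Z^r$. ∎

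### D. The forced equation in the new coordinates

Let $du=F(u)dz+dU$, where $U$ is either a deterministic forcing or $\sigma W$ with $\sigma\le\rho\lambda$. Write $u(z)=\mathcal T\Psi_z(\zeta(z))$, lifting the pump phases continuously, for as long as $|x|,|v|\le\kappa$. The input $X_c$ corresponds to $\zeta(0)=(0,0,v^c)+O_\kappa(\varepsilon)$.

Put

$$dh_k=\lambda^{-1}e^{-i\omega_k(a)z-i(\Theta\xi)_k}\,dU_k .$$

In the stochastic case, Lévy's theorem shows that $h$ is $B=\sigma/\lambda$ times a standard complex Brownian motion. Define

$$\Gamma=\lambda\,\Theta_{\mathcal P}^{-1}\mathrm{diag}(a_p^{-1/2}),\qquad \Sigma e=(\mathrm{Re}\,e_{\mathcal P},\ \Gamma\,\mathrm{Im}\,e_{\mathcal P},\ e_\perp)\quad(e\in\mathbb C^M).$$

By (7), $\|\Gamma\|\lesssim\varepsilon^3$ and $\|\Gamma^{-1}\|\lesssim\varepsilon^{-3}$. We claim that

$$
d\zeta=\big(O_\kappa(\varepsilon),\ x+O_\kappa(\varepsilon^2),\ O_\kappa(\varepsilon)\big)\,dz+\Sigma\,\big(\mathrm{Id}+O_\kappa(\varepsilon)\big)\,dh . \tag{9}
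$$

Indeed, Lemma 1 gives

$$dw=(i\omega(I)w+O_\kappa(\varepsilon^3))\,dz+(\mathrm{Id}+O_\kappa(\varepsilon))\,dU,$$

with the Itô correction included in the error. Since $g\lambda^2\lesssim\varepsilon$, we also have $\omega(I)=\omega(a)+\Theta x+O_\kappa(\varepsilon)$.

The radial part of a pump equation gives the equation for $x$. The angular part gives

$$(\Theta\,d\xi)_p=((\Theta x)_p+O_\kappa(\varepsilon))\,dz+\lambda a_p^{-1/2}(\mathrm{Im}\,dh_p+O_\kappa(\varepsilon)\,dh),$$

and applying $\Theta_{\mathcal P}^{-1}$ gives the equation for $\xi$. It follows that, on all modes,

$$\Theta\,d\xi=(\Theta x+O_\kappa(\varepsilon))\,dz+O_\kappa(\varepsilon^2)\,dh .$$

The large rotation $\Theta x$ therefore cancels in the equation for $v$. The Itô corrections from (8) are $O_\kappa(\varepsilon^2)$ or smaller. This proves (9).

### E. Proof of Theorem 1

We use the hardness of the nearest codeword problem [16] in syndrome form. For every constant $K$, given a binary matrix $A$, a vector $c$ and an integer $d\ge1$, it is NP-hard to distinguish:

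- YES: $As=c\pmod2$ has a solution of Hamming weight at most $d$;
- NO: it has no solution of weight at most $Kd$.

We may assume $K\ge9$ and $Kd\le n$, since for $Kd>n$ linear algebra decides the instance. Use the construction with

$$q=2,\qquad\rho=200n^2,\qquad\sigma=\varepsilon^7,\qquad\Delta=\sqrt{Kd}/3 .$$

Let $X=X_0$, and let $Y$ be $\mathcal T\Psi_1(0,0,v^c)$ rounded in the same way.

We shall use that $\operatorname{div}F=0$ and $\mathrm{Re}\langle u,F(u)\rangle=0$. The second identity shows that $|u|/\sigma$ is a Bessel process. Thus (1) does not explode, and by ellipticity its transition density is smooth.

*YES case: the action.* Let $s\in\{0,1\}^n$ be a solution of weight at most $d$, and take $\xi'$ from Lemma 3. For $|\xi-\xi'|\le1$ consider the following path $w(z)$ starting at $\Psi_0(0,0,v^0)$. The pump moduli are $\sqrt{a_p}+6z(1-z)\lambda\xi_p$, the other moduli are constant, and each phase advances at the rate $\omega_k(I(z))$.

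The accumulated phases are $\omega(a)+\Theta\xi+e(\xi)$, where $e$ is continuous and $|e|\lesssim\varepsilon$. By Brouwer's theorem there is a solution of

$$\xi=\xi'-\Theta_{\mathcal P}^{-1}e_{\mathcal P}(\xi),$$

and it satisfies $|\xi-\xi'|\lesssim\varepsilon^2$. For this $\xi$ the endpoint equals $\Psi_1(0,0,v^c)$, except for errors $O_N(\kappa^{-1/2})$ in the probe phases. Remove these errors by phase drifts linear in $z$, which leave $I(z)$ unchanged.

The $L^2$ norm of $w'-i\omega(I)w$ is now at most $\lambda(\sqrt{12d}+O_N(\kappa^{-1/2}))$. Apply $\mathcal T$, and add an affine function of $z$ to correct for the rounding of the endpoints. The correction changes the residual by $O_\kappa(\varepsilon^6)$, because $F$ has Lipschitz constant $\lesssim\varepsilon^{-4}$ near the path. We obtain a path $\phi$ from $X$ to $Y$ with

$$
S(X,Y)\le\int_0^1|\phi'-F(\phi)|^2dz\le13\,d\lambda^2. \tag{10}
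$$

*YES case: the density.* Let $\beta$ be a standard Brownian bridge in $\mathbb C^M$. Write $P[Y|X]$ by Girsanov's formula, shift the bridge to $\phi+\sigma\beta$, and apply Jensen's inequality. This gives

$$
-\log P[Y|X]\le M\log(\pi\sigma^2)+\sigma^{-2}\,\mathbb E\int_0^1|\phi'-F(\phi+\sigma\beta)|^2dz .
$$

The term $\mathbb E\,\mathrm{Re}\int\langle F,d\beta\rangle$ is absent. Indeed, $\beta$ has drift $-\beta/(1-z)$, and Gaussian integration by parts turns $\mathbb E\,\mathrm{Re}\langle F,\beta\rangle$ into a multiple of $\mathbb E\operatorname{div}F=0$. The inequality holds at first for almost every endpoint, with $\phi$ adjusted affinely, and then for every endpoint by continuity.

We have $\mathbb E|F(\phi+\sigma\beta)-F(\phi)|^2\lesssim\sigma^2\varepsilon^{-8}$, whereas $\lambda^2/\sigma^2\gtrsim\varepsilon^{-10}$. With (10) this yields

$$
-\log P[Y|X]\le27\,d\lambda^2/\sigma^2 . \tag{11}
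$$

*NO case: the action.* An integer vector of norm at most $3\Delta$ has at most $Kd$ odd coordinates. By Lemma 4, the sets $\mathcal E_0=\mathcal E_0(\frac12,\Delta)$ and $\mathcal E_c=\mathcal E_c(\frac12,\Delta)$ are disjoint.

A path of action below $\lambda^2\Delta^2/4$ has $\int|dh|<\Delta/2$. Equation (9), integrated forward from $X$, puts its midpoint in $\mathcal E_0$. Integrated backward from $Y$, it puts the midpoint in $\mathcal E_c$. Hence

$$
S(X,Y)\ge Kd\lambda^2/36 . \tag{12}
$$

*NO case: the density.* Let $p$ be the density at distance $1/2$ of (1) started at $X$. Let $\hat p$ be the corresponding density for drift $-F$ started at $Y$. Since $\operatorname{div}F=0$, the two generators are adjoint, and $P[Y|X]=\int p\,\hat p$.

Nash's argument [17] gives $p,\hat p\le(32M/\sigma^2)^M$. To check the constant, note that a probability density $f$ on $\mathbb R^{2M}$ satisfies $\|f\|_2^{2+2/M}\le4\|\nabla f\|_2^2$. A divergence-free drift gives $\partial_z\|f\|_2^2=-\frac{\sigma^2}2\|\nabla f\|_2^2$. Thus $\|f\|_2^2\le(8M/(\sigma^2z))^M$, and Cauchy–Schwarz over two intervals of length $1/4$ gives the bound. One applies this first to the divergence-free drifts $\chi(|u|^2)F$ with compactly supported $\chi$, and then removes the cutoff.

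Since $\mathcal E_0$ and $\mathcal E_c$ are disjoint,

$$P[Y|X]\le(32M/\sigma^2)^M\Big(\int_{u\notin\mathcal E_0}p+\int_{u\notin\mathcal E_c}\hat p\Big).$$

By (9), the forward process ends in $\mathcal E_0$ unless the stopped martingale part of $\zeta$ reaches norm $\Delta/2$. Each unit projection of that martingale has quadratic variation at most $B^2/2$ on $[0,\frac12]$. A $\frac12$-net of the sphere and the exponential martingale inequality bound the probability by $25^Me^{-\Delta^2/(16B^2)}$.

The same bound holds for the reversed process. Written as $\mathcal T\Psi_{1-z}(\zeta)$, it satisfies (9) with drift $-x$ in place of $x$. The logarithms of the prefactors are negligible compared with $B^{-2}\gtrsim\varepsilon^{-10}$, so

$$
-\log P[Y|X]\ge Kd\lambda^2/(145\sigma^2). \tag{13}
$$

Choose an integer $E$ between $27d\lambda^2/\sigma^2$ and $28d\lambda^2/\sigma^2$, and take $K\ge4100\,C$. Inequalities (10)–(13) prove Theorem 1. ∎

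### F. Proof of Theorem 2

Use the construction with the LWE matrix and

$$n=2r,\qquad\Delta=n^4,\qquad\rho=100\,n^5q .$$

Choose $\sigma$ to be a power of two with $n^2\le B=\sigma/\lambda\le4n^2$.

Let $\zeta^\circ$ be the Gaussian process obtained by dropping all errors in (9):

$$d\zeta^\circ=(0,x^\circ,0)\,dz+\Sigma\,dh,\qquad\zeta^\circ(0)=(0,0,v^c).$$

Put $Y_c^\circ=\mathcal T\Psi_1(\zeta^\circ(1))+\varepsilon^7G$, where $G$ is an independent standard Gaussian vector in $\mathbb C^M$. By Doob's inequality, for both $\zeta$ and $\zeta^\circ$ the probability that $|x|$ or $|v|$ ever exceeds $\kappa/2$ is $O_N(\kappa^{-1})$. Where $\Psi_1$ is undefined we replace the first term of $Y_c^\circ$ by zero.

The variable $Y_c^\circ$ can be sampled in polynomial time up to total variation $o(1)$. Because of the added Gaussian, it suffices to compute its first term within $\varepsilon^{10}$.

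**Lemma 5.** *Uniformly in $A$ and $c$, the following pairs of laws are at total variation distance $o(1)$:*

*(i) the true output $Y$ for input $X_c$, and $Y_c^\circ$;*

*(ii) $Y^\circ_c$ and $Y^\circ_{c+As}$, for $s\in\mathbb Z^n$ with $|s|\le n$.*

*Proof.* We first record how a shift of $\zeta^\circ$, at distance $\tau$ from the end, can be replaced by a shift of the noise with the same effect on $\zeta^\circ(1)$. Let $t\in[0,\tau]$ be the distance from the point of the shift.

- A shift $\Sigma e$ is reproduced by $h'=(4/\tau-6t/\tau^2)\,e$, of $L^2$ norm $2|e|\tau^{-1/2}$.
- A shift $(0,e,0)$ is reproduced by the real control $h'=(6/\tau^2-12t/\tau^3)\,e$, of norm $\sqrt{12}\,|e|\tau^{-3/2}$.

(i) For fixed $e$, the process $u(z)+ze$ has drift $F(\,\cdot-ze)+e$. By the Girsanov and Pinsker inequalities, the laws of $Y$ and $Y+e$ differ by $\lesssim\varepsilon^{-4}|e|/\sigma\lesssim\varepsilon^{-6}|e|$ for $|e|\le1$. So $Y$ and $Y+\varepsilon^7G$ differ by $O_\kappa(\varepsilon)$.

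Let $f$ be measurable with $|f|\le1$, and put $\tilde f=\mathbb Ef(\,\cdot+\varepsilon^7G)$. It remains to compare $\mathbb E\tilde f(Y)$ with $\mathbb Ef(Y_c^\circ)$. Let $\Phi(\zeta)$ be $\tilde f(\mathcal T\Psi_1\zeta)$ times a smooth cutoff that equals one for $|x|,|v|\le\kappa/2$ and vanishes when either exceeds $\kappa$. Define

$$V(z,\zeta)=\mathbb E[\Phi(\zeta^\circ(1))\mid\zeta^\circ(z)=\zeta],\qquad\tau=1-z .$$

The first two derivatives of $\Phi$, and hence those of $V$ in $\zeta$, are $\lesssim\varepsilon^{-16}$. Since $|\Phi|\le1$, the Cameron–Martin formula and the two controls give, for unit vectors $e,e'$,

$$|\partial_{\Sigma e}V|\lesssim\tau^{-1/2},\qquad|\partial_{\Sigma e}\partial_{\Sigma e'}V|\lesssim\min(\tau^{-1},\varepsilon^{-16}),$$

$$|\nabla_\xi V|\lesssim\min(\tau^{-3/2},\varepsilon^{-3}\tau^{-1/2}).$$

The last bound uses $(0,e,0)=\Sigma(i\Gamma^{-1}e)$.

Apply Itô's formula to $V(z,\zeta(z))$ for the true process, stopped when $|x|$ or $|v|$ reaches $\kappa$. The function $V$ solves the backward equation of $\zeta^\circ$, so only the errors in (9) contribute to the expectation. Their total is

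$$\lesssim\int_0^1\Big[\varepsilon\tau^{-1/2}+\varepsilon\min(\tau^{-1},\varepsilon^{-16})+\varepsilon^2\min(\tau^{-3/2},\varepsilon^{-3}\tau^{-1/2})\Big]d\tau\lesssim\varepsilon^{1/2}.$$

The initial offset costs $O_\kappa(\varepsilon)$. The stopping and the cutoff cost $O_N(\kappa^{-1})$. This proves (i).

(ii) With $\xi'$ from Lemma 3,

$$\Psi_1(x,\xi,v)=\Psi_1(x,\ \xi-\xi',\ e^{i\Theta\xi'}v).$$

The noise in $v^\circ$ is circular and independent of $(x^\circ,\xi^\circ)$. So the law of $Y_c^\circ$ is unchanged if $\zeta^\circ$ starts instead at $(0,-\xi',e^{i\Theta\xi'}v^c)$. This point differs from $(0,0,v^{c+As})$ by a shift that our controls reproduce with norm $O(n)$. The two Gaussian laws therefore differ by $O(n/B)=O(1/n)$. ∎

*Proof of (a).* Write $\mathcal E_c=\mathcal E_c(1,\Delta)$. For the stopped process (9), the second moments of $\xi(1)$ and of the probe displacements are $O(B^2n^2)=O(n^6)=o(\Delta^2)$. Hence the output for $X_c$ lies in $\mathcal E_c$ with probability $1-o(1)$.

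By Lemma 4, for large $r$ each $\mathcal E_c$ meets at most $(6\Delta+1)^n\le q^{0.45r}$ of the sets $\mathcal E_{c'}$. For uniform $c$ it follows that

$$\Pr\big(Y\in\mathcal E_c,\ P[Y|X_c]<q^{0.54r}P[Y]\big)\le q^{0.54r}\,\mathbb E_c\!\int_{\mathcal E_c}\!P[Y]\,dY\le q^{-0.01r}.$$

The negative part of $\log(P[Y|X]/P[Y])$ has mean at most one nat. The mutual information is thus at least $(0.54-o(1))\,r\log q$, for every $A$.

*Proof of (b).* Given an LWE challenge $(A,c_*)$, choose $c$ uniformly and form the pair $(X_c,Y^\circ_{c+c_*})$.

If $c_*=As$, then $|s|\le n$ with probability $1-o(1)$. By Lemma 5 the pair is then within $o(1)$ of a true input–output pair. If $c_*$ is uniform, then $c+c_*$ is independent of $c$, and the pair is within $o(1)$ of $(X',Y)$. A distinguisher for these pairs would contradict LWE.

*Proof of (c).* Fix an integer $\nu$. Consider the test that draws $\nu$ fresh inputs and accepts $(X,Y)$ if $\tilde P[Y|X]$ strictly exceeds the value of $\tilde P[Y|\,\cdot\,]$ at each of them. By symmetry it accepts independent pairs with probability at most $1/(\nu+1)$.

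By Markov's inequality it accepts true pairs with probability at least

$$\Pr(\tilde P[Y|X]>t_r\tilde P[Y])-\nu/t_r .$$

Part (b), with $\nu$ arbitrarily large, gives the first claim. If $\tilde P$ has integral at most one, Markov's inequality also gives $\tilde P[Y]\le rP[Y]$ with probability at least $1-1/r$. Taking $t_r=r$ and using (a), we get $\tilde P[Y|X]\le r^2q^{-0.54r}P[Y|X]$ with probability $1-o(1)$.

*Proof of (d).* Use the two inputs $X_0$ and $X_{c_*}$. If $c_*=As$ with $|s|\le n$, their output laws are at distance $o(1)$, so the capacity is $o(1)$. If $c_*$ is uniform, then $\mathcal E_0\cap\mathcal E_{c_*}=\emptyset$ with probability $1-o(1)$, and the capacity is $1-o(1)$ bit. An estimate within $0.49$ bit would distinguish the two cases. ∎

### G. Proof of Theorem 3

In this section $e_k$ is the $k$th Fourier mode, the only pump is $e_0$, and $\perp$ denotes $k\neq0$. We use two published facts about the defocusing equation with $b=g=1$.

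1. There is a norm-preserving real-analytic diffeomorphism $\mathcal B:L^2\to\ell^2$, which restricts to a diffeomorphism of the corresponding integer Sobolev spaces. Its derivative at zero is the Fourier transform. For $H^1$ data the flow rotates each coordinate at a frequency that depends only on the moduli of the coordinates, continuously in $H^1$. A coordinate vanishes exactly when the corresponding Zakharov–Shabat gap is closed [18]. A constant potential has only the central gap open, so $\mathcal B$ maps constants to multiples of $e_0$.
2. The time-one map of the equation is real analytic near zero in $L^2$, by the contraction argument of [19].

*Frequencies.* Let $\varepsilon=g/b$ be small and put $w(u)=\varepsilon^{-1/2}\mathcal B(\varepsilon^{1/2}u)$. On $\|u\|\le2$ this map is within $O(\sqrt\varepsilon)$ of the identity in $C^1$. For a path in this ball,

$$
w'-i\omega(w)w=(\mathrm{Id}+O(\sqrt\varepsilon))\,(u'-F(u)). \tag{14}
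$$

We claim that, for $I=|w_0|^2$ near one and uniformly in $k\ne0$,

$$
\omega_0=gI+O(g\|w_\perp\|^2),\qquad\omega_k=gI+\sqrt{b^2k^4+2bgIk^2}+O(g\|w_\perp\|^2). \tag{15}
$$

First let $w_\perp=0$. The plane wave rotates at frequency $gI$. The equation linearized about it has a solution supported on $\pm k$ with $|\delta u_{-k}|\le1$ and

$$\delta u_k=\exp\big[iz\big(gI+\sqrt{b^2k^4+2bgIk^2}\big)\big].$$

The pure exponentials $w_0(z)$ and $\delta w_k(z)$ stay within $O(\sqrt\varepsilon)$ of $u_0(z)$ and $\delta u_k(z)$ for all $z$. Their frequencies must therefore agree.

For the error terms, work with $b=g=1$. By facts 1 and 2, the time-one map $W\mapsto(e^{i\omega_k}W_k)_k$ in Birkhoff coordinates is bounded in $C^3$ near zero in $\ell^2$. Restrict it to real sequences, which is no loss since $\omega_k$ depends only on moduli. Its $k$th component vanishes at $W_k=0$, so division by $W_k$ bounds $e^{i\omega_k}$ in $C^2$, uniformly in $k$. This function is even in $W_\perp$, and so it differs from its value at $W_\perp=0$ by $O(\|W_\perp\|^2)$. Continuity of $\omega_k$ along the segment gives the same bound for $\omega_k$. Rescaling gives (15).

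*The instance.* Take $A,c,d,\Delta,\rho$ as in Section E, with $q=2$, so that $\kappa=N^{C_1}$ is even. Append the rows of $\mathrm{Id}_n$ to $\hat A$ to obtain $\tilde A$, and put $\tilde c=(0,c,0)$. Let $\rho_j=\rho$ for the first $m$ rows and $\rho_j=1$ for the last $n$. Define

$$R_j=\sum_{l=1}^n\tilde A_{jl}\kappa^l,\qquad\Lambda=\kappa^{3n}.$$

Choose distinct integers $k_j=\Lambda R_j^{-1/2}+O(m)$. Then $\Lambda^2/k_j^2=R_j+O_N(\kappa^{-1})$. Now set

$$\varepsilon=\Lambda^{-C_2},\qquad b=\varepsilon^{-4},\qquad g=\varepsilon^{-3},\qquad\lambda=\pi\Lambda^2\varepsilon^2/2,$$

and let $O_\Lambda$ hide fixed powers of $\Lambda$. Let $X$ and $Y$ be roundings, within $\varepsilon^{10}$, of

$$e_0+\lambda\sum_j\rho_je_{k_j}\qquad\text{and}\qquad e^{ig}e_0+\lambda\sum_j\rho_j(-1)^{\tilde c_j}e^{i\omega_{k_j}(e_0)}e_{k_j}.$$

By (15) these data have polynomially many digits and are computable in polynomial time.

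We have $w(e_0)=e^{i\vartheta}e_0$ for some $\vartheta$, and the flow then gives $w(e^{ig}e_0)=e^{i(g+\vartheta)}e_0$. So $w(X)$ and $w(Y)$ equal the two displayed vectors with the pump multiplied by $e^{i\vartheta}$, up to errors $O_N(\lambda\sqrt\varepsilon)$.

Consider a path with $|w_0|=1+\lambda x(z)$, $x=O_N(1)$ and $\|w_\perp\|=O_N(\lambda)$. Put $\xi=\int_0^1x\,dz$ and $\varphi_k=\int_0^1\omega_k\,dz$. On the axis $w_\perp=0$, the derivative of $\omega_k-2\omega_0$ in $I$ is $-g\varepsilon I/k^2+O(g\varepsilon^2)$. Hence (15) gives

$$
\begin{aligned}
\varphi_0&=g+2g\lambda\xi+O_\Lambda(\varepsilon),\\
\varphi_{k_j}&=\omega_{k_j}(e_0)+2(\varphi_0-g)-\pi R_j\xi+O_N(\kappa^{-1}).
\end{aligned} \tag{16}
$$

*NO case.* Suppose a path from $X$ to $Y$ has action at most $\lambda^2\Delta^2$. It stays in $\|u\|\le2$, because $F$ preserves the norm. By (14), the vector with components $w_k\exp(-i\int_0^z\omega_k)$ moves by at most $1.1\lambda\Delta$. So (16) applies.

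The pump endpoint forces $\varphi_0\equiv g+O_N(\lambda)\pmod{2\pi}$. The probe endpoints then give

$$\sum_j\rho_j^2\,\big|e^{i\pi(\tilde A\tilde s-\tilde c)_j}-1\big|^2\le4\Delta^2,\qquad\tilde s_l=\kappa^l\xi .$$

As in Lemma 4, the first $m$ rows put $\tilde s$ within $2\Delta/\rho$, coordinatewise, of an integer vector $s$ with $As=c\pmod2$. In the last $n$ rows each odd $s_l$ contributes at least $3$. The weight of $s$ modulo $2$ is thus at most $4\Delta^2/3<Kd$, a contradiction. Hence $S(X,Y)\ge Kd\lambda^2/9$.

*YES case.* Let $s\in\{0,1\}^n$ be a solution of weight at most $d$, and put $\xi'=\sum_ls_l\kappa^{-l}$. Then $\kappa^l\xi'\equiv s_l+O(\kappa^{-1})\pmod2$.

Interpolate each modulus $|w_k|$ linearly between its values at $X$ and $Y$, and add $6z(1-z)\lambda\xi'$ to the pump modulus. Let the phase of $w_k$ advance at the rate $\omega_k+\delta_k$, where the constant $\delta_k\in[-\pi,\pi]$ is chosen to match the endpoint. This path is admissible, since the endpoints lie in every Sobolev space and $\omega_k=O(bk^2+g)$.

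By (16) and the intermediate value theorem, a change of $\xi'$ by $O_\Lambda(\varepsilon)$ makes $\delta_0=0$. We then have $\varphi_0\equiv g+O_N(\lambda)\pmod{2\pi}$ and $\xi=\xi'+O_N(\sqrt\varepsilon)$.

Equation (16) now gives $\delta_{k_j}=O_N(\kappa^{-1})$ for all probes except at most $d$ of the last $n$. Each exception costs at most $(\pi^2+O_N(\sqrt\varepsilon))\lambda^2$. The pump, the other probes and all remaining modes together cost $O_N(\kappa^{-2})\lambda^2$. By (14), $S(X,Y)\le11\,d\lambda^2$.

The ratio between the two cases is at least $K/99$, and $K$ is arbitrary. ∎
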